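# Sharp Privacy Guarantees for Graph Structure Learning from Gaussian-Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher adds Gaussian noise to every entry of an $n\times p$ table and releases the empirical covariance, from which users learn a graphical model. Guo et al. state a Gaussian differential privacy (GDP) guarantee for this release under a column-norm condition. We show that their statement fails for two columns, and replace it by a finite-sample guarantee that needs no lower bound on the data and has the optimal leading constant when $p=o(n)$. At a fixed privacy level, the noise variance is smaller by a factor of order $\sqrt n$ than in the matrix-masking bound of Ding et al. for the same release. We find the exact worst-case trade-off function for the removal of a record. For records of norm at most $R$, we prove that the limiting GDP parameter is $R^2/(\sigma^2\sqrt n)$ in every dimension $p\ge2$, including $p\gg n$. We also answer a question of Pierquin et al. on noncentral Wishart distributions and derive a finite-sample guarantee for graph recovery.

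## 1 Introduction

Meter readings, medical records and ratings are valuable for learning dependence graphs, but their owners can seldom release them unchanged. Guo et al. [1] study a simple remedy. The publisher replaces $X\in\mathbb R^{n\times p}$ by $\tilde X=X+E$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries. The graph is then learned from

$$\mathcal M(X)=f(X+E),\qquad f(X)=\tfrac1nX^\top X. \tag{1}$$

Their Theorem 1 asserts that $\mathcal M$ is $\Delta_f/(\sigma\sqrt{2C_0})$-GDP whenever every column has squared norm at least $n^2C_0$. Here $\Delta_f$ is the sensitivity of $f$.

The intuition is that the noise in all $n$ rows should help to hide each single row. However, the proof treats the entries of $\mathcal M(X)$ one at a time. It also treats the addition of $E^\top E$ as post-processing, although this term depends on the noise already used. We show that the statement is false. The intuition is nevertheless correct, and in the worst case the protection comes from $E^\top E$ itself.

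We make three contributions.

1. We prove a corrected and stronger privacy theorem, valid even for $C_0=0$, with a matching attack (Theorem 1 and Proposition 2). For the removal of a record we give the exact trade-off function (Theorem 2).
2. We remove all restrictions on the dimension (Theorems 3 and 4).
3. We bound the error of graph recovery at the resulting noise level (Theorem 5).

**Table 1.** Analyses of (1) at fixed $(\varepsilon,\delta)$, for entries in $[-1,1]$ and a change of norm at most 1 in one row.

| Analysis | Sufficient $\sigma^2$ | Matching lower bound |
|---|---|---|
| Post-processing of $X+E$ | $O(1)$ | no |
| Ding et al. [2] | $O(\sqrt p)$ for $n\ge 2p$ | no |
| Pierquin et al. [3] | does not vanish as $n\to\infty$ | no |
| Guo et al. [1] | guarantee invalid (Proposition 1) | – |
| **This paper** | $O(\sqrt{p/n})$ for $n\ge 2p+2$ | yes, including the constant, for $p=o(n)$ |

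## 2 Related Work

**Privacy of the noisy Gram matrix.** Ding, Wu, Miao and Chen [2] publish $Q(X+E)$ for a uniformly random orthogonal $Q$, which is equivalent to (1). They prove that $\sigma^2=O(\sqrt p/\varepsilon)$ suffices for large $n$. They ask whether this can be improved and whether the dependence on $p$ is intrinsic. We answer both questions. Like them, we rotate the rows shared by two neighboring tables.

Pierquin, Bellet, Tommasi and Boussard [3] meet the same law in synthetic data release. For $\sigma=1$ and $\|X\|_F\le r$, they show that passing to the Gram matrix contracts Fisher information by the factor $2r^2/(2r^2+n-1)$. Their global Rényi bound decays only as $n^{-1/2}$, and they ask whether the local rate can be recovered globally. We share their starting point, which is to write the score as a conditional expectation. For a table of $n$ records, $r^2$ grows like $n$, so their factor does not tend to zero.

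**Other mechanisms.** A curator can add Gaussian noise [4] or Wishart noise [5] directly to $X^\top X$. Lev et al. [6] analyze a noisy Gaussian sketch. After rescaling, their bound for removing a record has the same leading term as ours. Their proof uses the fact that the sketch has independent centered Gaussian rows, which fails for (1). Fukuchi, Tran and Sakuma [7] obtain central privacy from input perturbation for the minimizer of a quadratic loss.

**Graphical models from noisy data.** Subtracting $\sigma^2I$ from a noisy covariance is analyzed by Loh and Wainwright [8]. We combine this correction with the CLIME estimator and error argument of Cai, Liu and Luo [9]. The new ingredient in our recovery theorem is the noise level.

## 3 Preliminaries

### 3.1 Sparse Graph Estimation

The graph of $\mathcal N(0,\Sigma)$ joins $i\ne j$ when the entry $\Theta_{ij}$ of $\Theta=\Sigma^{-1}$ is nonzero. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The chi-square law with $m$ degrees of freedom and noncentrality $\lambda$ is $\chi^2_m(\lambda)$.

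### 3.2 Gaussian Differential Privacy

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Definition 1.** A mechanism is *$(\varepsilon,\delta)$-DP* if its output laws $P,P'$ on neighboring inputs satisfy $P(F)\le e^\varepsilon P'(F)+\delta$ for all events $F$.

**Definition 2 ([10]).** The *trade-off function* is $T(P,P')(\alpha)=\inf\{1-P'\phi: 0\le\phi\le1,\ P\phi\le\alpha\}$. A mechanism is *$\mu$-GDP* if, for all neighboring inputs,
$$T(P,P')(\alpha)\ge G_\mu(\alpha):=\Phi(\Phi^{-1}(1-\alpha)-\mu).$$

The $(\varepsilon,\delta)$ curve of $\mu$-GDP is
$$\delta_\mu(\varepsilon)=\sup_z\{\Phi(z)-e^\varepsilon\Phi(z-\mu)\}=\Phi\left(\tfrac\mu2-\tfrac\varepsilon\mu\right)-e^\varepsilon\Phi\left(-\tfrac\mu2-\tfrac\varepsilon\mu\right).$$
We also use the Rényi divergence $D_a(P\|P')=\frac1{a-1}\log\int(dP/dP')^a\,dP'$ for $a>1$. Post-processing cannot decrease $T$ or increase $D_a$.

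## 4 Threat Model and Privacy Assumptions

The adversary knows $\sigma$ and two neighboring candidate tables, and observes $\mathcal M(X)$. Unless stated otherwise, the domain and the symmetric neighbor relation are arbitrary. We set
$$\Delta_f=\sup_{X\sim X'}\|f(X)-f(X')\|_F\in(0,\infty).$$
If rows have norm at most $R$ and one row is replaced, then $n\Delta_f\le\sqrt2R^2$. If entries lie in $[-B,B]$ and one entry is replaced, as in [1], then $n\Delta_f\le\sqrt{8p}\,B^2$.

A publisher who must release a table can release $Q\tilde X$, with $Q$ secret and uniform on the orthogonal group [2]. Two $n\times p$ matrices with equal Gram matrices differ by a left orthogonal factor. Hence $Q\tilde X$ can be simulated from $\mathcal M(X)$, and all our guarantees cover it.

The unrotated table $\tilde X$ must be withheld. Releasing it is the ordinary Gaussian mechanism, whose exact GDP parameter $\sup\|X-X'\|_F/\sigma$ does not improve with $n$.

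## 5 Methodology

We first analyze the mechanism, then remove the restriction on $p$, and finally estimate the graph.

### 5.1 Privacy of the Gaussian Privatization Mechanism

**Proposition 1 (Column norms do not suffice).** *Let $p=2$. Let $X$ have two equal columns with entries $\pm B$, and let $X'$ be obtained by flipping one sign. Then $T(\mathcal M(X),\mathcal M(X'))\ge G_\mu$ forces $\mu\ge\sqrt2B/\sigma$, for every $n$. Moreover, if $\sigma=Bn^{-1/3}$, some test has both errors tending to zero as $n\to\infty$.*

Both tables satisfy the column condition with $C_0=B^2/n$. Theorem 1 of [1] would therefore give $\mu\le2\sqrt2B/(\sigma\sqrt n)$, contradicting the first assertion for $n>4$ and the second in the limit. The proof is in Appendix A.3.

Our main result is the following replacement.

**Theorem 1.** *Let $n\ge p+2$. Let $C_0\ge0$ satisfy $n^{-2}X^\top X\succeq C_0I$ on the domain; the choice $C_0=0$ is always allowed. Put*
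$$\mu=\frac{\Delta_f}{\sigma\sqrt{4C_0+2(n-p)\sigma^2/n^2}},\qquad b=\mu\sqrt{\frac2{n-p}},\qquad \mu_\alpha=e^b\big(\mu+b\,(2+|\Phi^{-1}(\alpha)|)\big).$$
*The following hold for all neighbors $X,X'$.*

*(a) $T(\mathcal M(X),\mathcal M(X'))(\alpha)\ge G_{\mu_\alpha}(\alpha)$ for all $\alpha\in(0,1)$.*

*(b) $\mathcal M$ is $(\varepsilon,\ \delta_{\mu_\eta}(\varepsilon)+\eta)$-DP for all $\varepsilon\ge0$ and $\eta\in(0,\frac12]$.*

*(c) $D_a(\mathcal M(X)\|\mathcal M(X'))\le\dfrac{a\mu^2}{2(1-ab)}$ for $1<a<1/b$.*

*(d) If $C_0>0$, then $\mathcal M$ is $\Delta_f/(2\sigma\sqrt{C_0})$-GDP.*

The proof is in Appendix A.2.

For bounded $\mu$ and $\eta\le\frac12$, we have $\mu_\eta/\mu=1+O\big(\sqrt{\log(1/\eta)/(n-p)}\big)$. Proposition 1 shows that the dependence on $\alpha$ in (a) cannot be removed.

At $C_0=0$, our $\mu$ is the expression of [1] with the column energy $n^2C_0$ replaced by the noise energy $(n-p)\sigma^2$. Part (d) shows that under an eigenvalue condition, the expression of [1] holds and can be divided by $\sqrt2$.

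**Proposition 2 (Matching attack).** *Consider pairs $X,X'$ that differ in one row, equal to $x$ and $y$ respectively, and whose common rows have Gram matrix $n^2C_0I$. All parameters may depend on $n$. Suppose that $|x|^2+|y|^2=o(n\sigma^2)$ and*
$$\frac{\|f(X)-f(X')\|_F}{\sigma\sqrt{4C_0+2\sigma^2/n}}\to\mu\in(0,\infty).$$
*Then $\limsup_n T(\mathcal M(X),\mathcal M(X'))(\alpha)\le G_\mu(\alpha)$ for all $\alpha\in(0,1)$.*

The proof is in Appendix A.3. It follows that neither constant under the square root in Theorem 1 can be increased.

For the removal of a record, the worst case can be computed exactly.

**Theorem 2 (Exact trade-off function).** *Let $n,p\ge1$ and $m=\max\{n-p+1,1\}$. Let the last row of $X$ be zero, and let $X'$ be obtained by replacing that row by $x$. For all $\alpha\in(0,1)$,*
$$\inf\,T(\mathcal M(X),\mathcal M(X'))(\alpha)=T\big(\chi^2_m(0),\chi^2_m(|x|^2/\sigma^2)\big)(\alpha),$$
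*where the infimum is over all values in $\mathbb R^p$ of the other rows. The same holds with the order of both pairs reversed.*

The proof is in Appendix A.4.

### 5.2 Guarantees in Arbitrary Dimension

When $p\ge n$, Theorem 2 leaves only one degree of freedom. Its worst case uses arbitrarily long rows. For bounded rows, the full amplification survives.

**Theorem 3 (Bounded records).** *Let all rows have norm at most $R$, let neighbors differ in one row, and put $\mu=R^2/(\sigma^2\sqrt n)$.*

*(a) For $n\ge200$, every $p$, and $1<a<\sqrt n/(10\mu)$,*
$$D_a(\mathcal M(X)\|\mathcal M(X'))\le\frac{2a\mu^2}{1-10a\mu/\sqrt n}.$$

*(b) Let $n\to\infty$ with $\mu$ fixed, and let $p=p_n\ge2$ be arbitrary. Then, for all $\alpha\in(0,1)$,*
$$\inf_{X\sim X'}T(\mathcal M(X),\mathcal M(X'))(\alpha)\to G_\mu(\alpha).$$

The proof is in Appendix A.5. The same method answers the question of [3].

**Theorem 4 (Arbitrary pairs).** *Let $n\ge2$ and $p\ge1$. Suppose that $\|X\|_F,\|X'\|_F\le\sigma r$ and $\|X-X'\|_F\le\sigma\Delta$. For every $a>1$ for which the denominator is positive,*
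$$D_a(\mathcal M(X)\|\mathcal M(X'))\le\frac{a\Delta^2}{2}\cdot\frac{2r^2}{2r^2+n-1-2ar\Delta}.$$

The proof is in Appendix A.6. As $\Delta\to0$, this recovers the local factor of [3]. For fixed $a,r,\Delta$, it gives the rate $n^{-1}$ with the same leading constant.

### 5.3 Sparse Graph Estimation from the Release

Fix $\beta\in(0,\frac12)$ and a target $\mu>0$. Let $K$ bound the $\ell_1$ norm of every column of $\Theta$, and set $t=\log(2p^2/\beta)$.

**Algorithm 1.**

1. The publisher clips the entries to $[-B,B]$, where $B=\sqrt{2\log(2np/\beta)}$.
2. The publisher releases (1) with $\sigma^2=n\Delta_f/(\mu\sqrt{2(n-p)})$, where $\Delta_f$ is the sensitivity on clipped tables for entry or row neighbors.
3. The user subtracts $\sigma^2I$ to obtain $\hat S$, and sets $\zeta=4(1+\sigma^2)\sqrt{t/n}$.
4. Column $j$ of $\hat\Theta$ minimizes $\|\theta\|_1$ subject to $\|\hat S\theta-e_j\|_\infty\le K\zeta$. It is zero if this program is infeasible.
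5. The user reports the pairs $i<j$ with $|\hat\Theta_{ij}|>2K^2\zeta$.

**Theorem 5 (Graph recovery).** *Let $n\ge\max\{2p+2,t\}$. For arbitrary inputs, the release satisfies Theorem 1(a)–(c) with parameter $\mu$. If the rows are independent $\mathcal N(0,\Sigma)$ with all $\Sigma_{jj}\le1$, then with probability at least $1-2\beta$,*
$$\|\hat\Theta-\Theta\|_\infty\le2K^2\zeta\le8K^2\sqrt t\left(\frac1{\sqrt n}+\frac{\Delta_f}\mu\right).$$
*On this event the graph is recovered exactly, provided every edge has $|\Theta_{ij}|>4K^2\zeta$.*

The proof is in Appendix A.7. Unbiasedness of the objective, proved in [1], does not by itself give such a bound. Already for $p=1$, the private and non-private maximizers differ almost surely.

## 6 Privacy-Utility Trade-off

**The necessary noise.** Take entries in $[-1,1]$ and the neighbors of Table 1. Then $\sqrt p\le n\Delta_f\le2\sqrt p$; for the lower bound, zero one entry of an all-ones row.

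Suppose that $p=o(n)$. By Theorem 1, the limiting curve $G_\mu$ is achieved with
$$\sigma^2\sim\frac{n\Delta_f}{\mu\sqrt{2n}}\asymp\frac1\mu\sqrt{\frac pn}.$$
At this scale every row has $|x|^2/\sigma^2=O(\sqrt{pn})=o(n)$. Proposition 2 therefore applies to a pair attaining $\Delta_f$ with all other rows zero, and no smaller constant works. So the factor $\sqrt p$ in [2] is intrinsic in this regime, while a factor $\sqrt n$ can be saved.

**A numerical example.** Take $n=10^4$, $p=20$, $\varepsilon=0.1$ and $\delta=10^{-3}$. Theorem 3.4 of [2] requires $\sigma^2>(3\sqrt p+1)/\varepsilon>144$. Theorem 1(b) with $\eta=10^{-4}$ certifies $\sigma^2=1.27$, for which $\mu\le0.05$ and $\mu_\eta\le0.0541$.

**Comparison with direct perturbation.** In Algorithm 1, an off-diagonal entry of $E^\top E/n$ has variance $\frac n{n-p}\cdot\frac{\Delta_f^2}{2\mu^2}$. Up to the factor $n/(n-p)$, this is the variance of the Gaussian mechanism [4] calibrated to $\mu$-GDP. The cross term in (1) adds an error of the order of the geometric mean of this noise and the sampling error.

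## 7 Conclusion

We have determined the privacy of the covariance of Gaussian-perturbed data, exactly for the removal of a record and asymptotically, in every dimension, for the replacement of a bounded record.

Some questions remain. The finite-sample bound in Theorem 3(a) loses a factor 2 in $\mu$ against the limit in (b). We do not claim that Theorem 5 is minimax optimal among all private mechanisms. Our proofs use rotation invariance and do not cover discrete Gaussian noise.

## References

1. M. Guo, J. Wu, Y. Liao, W. Lee, S. Chen, Y. Weng. Graph structure learning with privacy guarantees for open graph data. arXiv:2507.19116.
2. A. A. Ding, S. S. Wu, G. Miao, S. Chen. Reducing noise level in differential privacy through matrix masking. arXiv:2201.04211.
3. C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895.
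4. C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC 2014.
5. O. Sheffet. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056.
6. O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. C. Wilson. The Gaussian mixing mechanism. arXiv:2505.24603.
7. K. Fukuchi, Q. K. Tran, J. Sakuma. Differentially private empirical risk minimization with input perturbation. Discovery Science 2017.
8. P.-L. Loh, M. J. Wainwright. High-dimensional regression with noisy and missing data. Ann. Statist. 40 (2012).
9. T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. JASA 106 (2011).
10. J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. JRSS B 84 (2022).
11. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
12. B. Efron. Increasing properties of Pólya frequency functions. Ann. Math. Statist. 36 (1965).
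13. G. Letac, H. Massam. The Laplace transform $(\det s)^{-p/2}\exp\operatorname{tr}(s^{-1}w)$ and the existence of non-central Wishart distributions. J. Multivariate Anal. 163 (2018).
14. P. Graczyk, J. Małecki, E. Mayerhofer. A characterization of Wishart processes and Wishart distributions. Stochastic Process. Appl. 128 (2018).
15. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.

## A Mathematical Proofs

### A.1 Lemmas

In Sections A.1–A.6 we divide the data by $\sigma$. The release is then equivalent to $W=(X+N)^\top(X+N)$, where $N$ is a standard Gaussian matrix with rows $g_i$. Put $A=X^\top X$. A Gaussian integral gives, for $U\succeq0$,
$$\mathbb Ee^{-\langle U,W\rangle}=\det(I+2U)^{-n/2}\exp\big(-\langle A,U(I+2U)^{-1}\rangle\big). \tag{2}$$
Thus the law of $W$ depends only on $n$ and $A$. We denote it by $\mathcal W(n,A)$.

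Let $X_t$, $0\le t\le1$, be a smooth path. Let $W_t$ be the corresponding release and $P_t$ its law. We call $\Lambda_t$ a *score* if
$$\tfrac d{dt}\mathbb EF(W_t)=\mathbb E[F(W_t)\Lambda_t]\quad\text{for all bounded measurable }F.$$
Differentiating the Gaussian density shows that $\langle\dot X_t,N\rangle$ is a score. Scores are centered, and convex combinations of scores are scores. Our method is to find scores of small variance.

The *scale* of a polynomial of degree at most two in $N$ is the operator norm of its Hessian.

**Lemma 1.** *If such a polynomial $\Lambda$ is centered, with variance $v$ and scale at most $b$, then for $|\theta|b<1$,*
$$\Big|\log\mathbb Ee^{\theta\Lambda}-\frac{\theta^2v}2\Big|\le\frac{\theta^2v}2\cdot\frac{|\theta|b}{1-|\theta|b}.$$

*Proof.* Diagonalize to get $\Lambda=\sum_j\big(c_j\xi_j+\beta_j(\xi_j^2-1)/2\big)$, with independent standard normal $\xi_j$ and $|\beta_j|\le b$. Then $v=\sum_j(c_j^2+\beta_j^2/2)$ and
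$$\log\mathbb Ee^{\theta\Lambda}=\sum_j\Big(\frac{\theta^2c_j^2}{2(1-\theta\beta_j)}-\frac{\log(1-\theta\beta_j)+\theta\beta_j}2\Big).$$
Expand in powers of $\theta\beta_j$ and bound the remainders by geometric series. ∎

The next lemma uses the varying-exponent interpolation familiar from hypercontractivity and Harnack inequalities [11].

**Lemma 2.** *Suppose there are scores $\Lambda_t$ of degree at most two, with scale at most $b$ and variance at most $v_t$. Then for $1<a<1/b$,*
$$D_a(P_0\|P_1)\le\frac a{2(1-ab)}\int_0^1v_t\,dt.$$

*Proof.* Let $F$ be bounded between two positive constants. Put
$$q=1+\frac t{a-1},\qquad\theta=\frac q{\dot q}\le a,\qquad\psi(t)=\frac1q\log\mathbb EF(W_t)^q,\qquad u=\frac{F(W_t)^q}{\mathbb EF(W_t)^q}.$$
Differentiation, the variational inequality for relative entropy, and Lemma 1 give
$$\psi'=\frac{\dot q}{q^2}\,\mathbb E[u\log u+\theta u\Lambda_t]\ge-\frac{\dot q}{q^2}\log\mathbb Ee^{-\theta\Lambda_t}\ge-\frac{(a-1)v_t}{2(1-ab)}.$$
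Hence $P_0F\le e^C\|F\|_{L^{a/(a-1)}(P_1)}$, where $C=\frac{a-1}{2(1-ab)}\int v_t\,dt$. By duality, $\|dP_0/dP_1\|_{L^a(P_1)}\le e^C$. This says that $D_a\le aC/(a-1)$. ∎

**Lemma 3.** *Let $m\ge2$ and $b>0$. Let $\Lambda$ be a sum of independent terms $\Lambda^i$, each of which is either a centered Gaussian or of the form $\beta_i(\chi^2_m-m)/2$ with $|\beta_i|\le b$. Suppose that $\operatorname{Var}\Lambda\le\mu^2$. Then every random variable $\phi\in[0,1]$ with $\mathbb E\phi=\Phi(z)$ satisfies*
$$|\mathbb E[\phi\Lambda]|\le\varphi(z)\big(\mu+b(2+|z|)\big).$$

*Proof.* Since $-\Lambda$ has the same form, it suffices to bound $\mathbb E[\phi\Lambda]$ from above. Discard zero terms, assume that some term remains, and put $\beta_i=0$ for Gaussian terms. All terms have log-concave densities. So $\Lambda$ has a log-concave density $\rho$, positive and continuous on the interior $J$ of its support.

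*The Stein kernel.* Efron's theorem [12] states that, for independent variables with log-concave densities, the conditional mean of a coordinatewise nondecreasing function given their sum is nondecreasing. Thus the functions $e_i(s)=\mathbb E[\Lambda^i\mid\Lambda=s]$ are nondecreasing. They add up to $s$, so
$$\tau(s)=\operatorname{Var}\Lambda+\sum_i\beta_ie_i(s)$$
is $b$-Lipschitz. Since $\mathbb E\tau(\Lambda)=\operatorname{Var}\Lambda$, we get
$$\tau(s)\le\mu^2+b\,\mathbb E|s-\Lambda|\le\mu^2+b\mu+b|s|.$$
For smooth compactly supported $u$, integration by parts in each term gives
$$\mathbb E[\Lambda^iu(\Lambda)]=\mathbb E[(\operatorname{Var}\Lambda^i+\beta_i\Lambda^i)u'(\Lambda)],$$
and this extends to all smooth $u$ with compactly supported derivative. Summing gives $\mathbb E[\Lambda u(\Lambda)]=\mathbb E[\tau(\Lambda)u'(\Lambda)]$. Therefore $\mathbb E[\Lambda;\Lambda>s]=\tau(s)\rho(s)$ on $J$.

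*A differential inequality.* Let $\kappa:\mathbb R\to J$ be the increasing map that carries $\mathcal N(0,1)$ to the law of $\Lambda$. It is $C^1$, with $\rho(\kappa)\kappa'=\varphi$. Define
$$h(z)=\varphi(z)^{-1}\,\mathbb E[\Lambda;\Lambda>\kappa(z)].$$
An upper tail maximizes $\mathbb E[\phi\Lambda]$ for given $\mathbb E\phi$, so $\mathbb E[\phi\Lambda]\le\varphi(z)h(-z)$. We have $h'=zh-\kappa$ and $h\kappa'=\tau(\kappa)$. Hence $h$ is $C^2$ and
$$h\,(h+zh'-h'')\le\mu^2+b\mu+b\,|zh-h'|. \tag{3}$$

*A maximum principle.* For $0<\theta<1/b$ and an event $F$ of probability $\pi$, Jensen's inequality gives
$$\mathbb E[\,|\Lambda|\mid F\,]\le\theta^{-1}\log(\mathbb Ee^{\theta|\Lambda|}/\pi).$$
As $\Lambda$ is centered, we may apply this to the smaller of the two tails at $\kappa(z)$, where $\pi=\Phi(-|z|)$. This yields $\limsup_{|z|\to\infty}h(z)/|z|\le b/2$.

So, with $w=\sqrt{1+z^2}$, the function $h-bw$ attains its maximum. At a maximizer, $h'=bz/w$ and $h''\le b$. In particular $zh'\ge b(|z|-1)$.

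If $h\ge b$ at that point, then $|zh-h'|\le|z|h$, and (3) gives $h(h-2b)\le\mu(\mu+b)$. In either case $h\le\mu+2b$ at the maximizer. Since $w\ge1$, it follows that everywhere
$$h\le\mu+b+bw\le\mu+b(2+|z|).\qquad∎$$

**Lemma 4.** *Let $X$ have rows $x_i$. For $i\ne l$, $v\in\mathbb R^p$ and bounded measurable $F$,*
$$\mathbb E[F(W)\langle g_l,v\rangle]=\mathbb E\Big[F(W)\Big(\langle x_i+g_i,v\rangle\big(\langle g_i,x_l\rangle-\langle g_l,x_i\rangle\big)-\langle x_l,v\rangle\Big)\Big].$$

*Proof.* Write $y_j=x_j+g_j$. The rotation with $\dot y_l=y_i$ and $\dot y_i=-y_l$ preserves Lebesgue measure and $W$. Apply it as a change of variables in the integral $\mathbb E[F(W)\langle y_i,v\rangle]$, and differentiate at angle zero.

The derivative of $\langle y_i,v\rangle$ is $-\langle y_l,v\rangle$. The derivative of the log-density is
$$\langle y_i,x_l\rangle-\langle y_l,x_i\rangle=\langle g_i,x_l\rangle-\langle g_l,x_i\rangle.$$
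The derivative of the integral vanishes, which is the claim. ∎

### A.2 Proof of Theorem 1

Put $m=n-p$, $c=n^2C_0/\sigma^2$, $A'=X'^\top X'$, $H=A'-A$ and $A_t=A+tH$. Then
$$A_t\succeq cI,\qquad\|H\|_F^2\le2(m+2c)\mu^2.$$

Assume first that $c>0$. Let $M_t=A_t^{1/2}$, and realize $P_t=\mathcal W(n,A_t)$ as the law of
$$W_t=(M_t+N_1)^\top(M_t+N_1)+V,\qquad V=N_2^\top N_2,$$
where $N_1$ is $p\times p$ and $N_2$ is $m\times p$.

Read the equation $M_t\dot M_t+\dot M_tM_t=H$ in an eigenbasis of $M_t$. It gives $\|\dot M_t\|_F\le\|H\|_F/(2\sqrt c)$. Hence $\|M_1-M_0\|_F\le\Delta_f/(2\sigma\sqrt{C_0})$, and (d) follows by post-processing the Gaussian mechanism.

*Two scores.* One score is $\Lambda^{(1)}=\langle\dot M_t,N_1\rangle$. We claim that
$$\Lambda^{(2)}=\frac{\langle H,V-mI\rangle}{2m}$$
is another. Differentiate $\mathbb Ee^{-\langle U,V\rangle}=\det(I+2U)^{-m/2}$ in the direction $H$, and use the independence of $N_1$ and $N_2$. This gives
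$$\mathbb E[e^{-\langle U,W_t\rangle}\Lambda^{(2)}]=\tfrac12\langle H,(I+2U)^{-1}-I\rangle\,\mathbb Ee^{-\langle U,W_t\rangle}=-\langle H,U(I+2U)^{-1}\rangle\,\mathbb Ee^{-\langle U,W_t\rangle}.$$
By (2), the right side is $\frac d{dt}\mathbb Ee^{-\langle U,W_t\rangle}=\mathbb E[e^{-\langle U,W_t\rangle}\Lambda^{(1)}]$. Laplace transforms determine finite signed measures on the positive semidefinite cone. So $\mathbb E[\Lambda^{(2)}\mid W_t]=\mathbb E[\Lambda^{(1)}\mid W_t]$, which proves the claim.

*Their combination.* The two scores are independent, with variances at most $\|H\|_F^2/(4c)$ and $\|H\|_F^2/(2m)$. Therefore the score
$$\Lambda_t=\frac{2c\,\Lambda^{(1)}+m\,\Lambda^{(2)}}{m+2c}$$
has variance at most $\|H\|_F^2/(2(m+2c))\le\mu^2$. In an eigenbasis of $H$ it has the form required by Lemma 3, with $\beta_i=\lambda_i(H)/(m+2c)$. Thus $|\beta_i|\le\mu\sqrt{2/m}=b$, and Lemma 2 gives (c).

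*Tests.* Let $\phi$ be a test with $P_0\phi=\alpha\in(0,1)$. The laws $P_t$ are mutually absolutely continuous, so $z(t)=\Phi^{-1}(P_t\phi)$ is finite. Lemma 3 gives $|z'|\le\mu+b(2+|z|)$. By Grönwall's inequality,
$$|\Phi^{-1}(P_1\phi)-\Phi^{-1}(P_0\phi)|\le\mu_\alpha. \tag{4}$$

If $c=0$, apply the argument above to $A+sI$ and $A'+sI$, and let $s\downarrow0$. The laws converge in total variation because the matrix square root is continuous. So (4) passes to the limit, and so does (c), by lower semicontinuity of $D_a$.

Inequality (4) implies (a). It also implies $P_0\phi-e^\varepsilon P_1\phi\le\delta_{\mu_\eta}(\varepsilon)$ whenever $P_0\phi\in[\eta,1-\eta]$. If $P_0\phi<\eta$, the left side is below $\eta$. If $P_0\phi>1-\eta$, scale $\phi$ down to mean $1-\eta$, which lowers the left side by at most $\eta$. This proves (b). ∎

### A.3 Proofs of Propositions 1 and 2

*Proposition 1.* Let $u=(1,-1)/\sqrt2$ and $\lambda=2B^2/\sigma^2$. The statistic $u^\top Wu$ has law $\chi^2_n(0)$ under $X$ and $\chi^2_n(\lambda)$ under $X'$.

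Consider the event $u^\top Wu>s^2$ as $s\to\infty$. Under $X$ its probability is $\exp(-s^2/2+O(\log s))=\Phi(-s+o(1))$. Under $X'$ its probability is at least $\Phi(\sqrt\lambda-s)$. The inequality $T\ge G_\mu$ bounds the difference of the two normal quantiles by $\mu$. Hence $\mu\ge\sqrt\lambda$.

If $\sigma=Bn^{-1/3}$, the two means differ by $2n^{2/3}$, while both standard deviations are $O(\sqrt n)$. Chebyshev's inequality gives the second assertion. ∎

*Proposition 2.* Let $H=yy^\top-xx^\top$ and $c=n^2C_0/\sigma^2$. The means of $\langle H,W\rangle$ under the two tables differ by $\|H\|_F^2$. Under $X$ its variance is
$$(2n+4c)\|H\|_F^2+4|Hx|^2=(1+o(1))(2n+4c)\|H\|_F^2,$$
and the same holds under $X'$ with $y$ in place of $x$.

Its scale is at most $2\|H\|_F$, which is negligible against the standard deviation. By Lemma 1 the standardized statistic is asymptotically normal under both tables. The standardized shift tends to $\mu$. So, for any $\alpha'<\alpha$, a threshold test has limiting errors $\alpha'$ and $G_\mu(\alpha')$. Let $\alpha'\uparrow\alpha$. ∎

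### A.4 Proof of Theorem 2

We use the following published result [13,14]. For every positive semidefinite $p\times p$ matrix $A$, formula (2) with $p-1$ in place of $n$ is the Laplace transform of a probability law $\mathcal W(p-1,A)$ on the positive semidefinite cone. This includes $A$ of full rank. For $p=1$, the law is a Poisson mixture of the laws $\chi^2_{2j}$, $j\ge0$.

*Lower bound.* Let $r=n-m=\min\{p-1,n-1\}$, and let $A$ be the Gram matrix of the common rows. The law $\mathcal W(r,A)$ exists, by the cited result if $r=p-1$ and by the Gaussian construction if $r=n-1$. By (2), for $v\in\{0,x\}$,
$$\mathcal W(n,A+vv^\top)=\mathcal W(r,A)*\mathcal W(m,vv^\top).$$
So our pair is a post-processing of the pair $\mathcal W(m,0)$, $\mathcal W(m,xx^\top)$.

These are the laws of the Gram matrices of $Y=N$ and $Y=ux^\top+N$, where $u$ is uniform on the unit sphere of $\mathbb R^m$. The likelihood ratio of $Y$ is $\mathbb E_u\exp(u^\top Yx-|x|^2/2)$, which depends only on $|Yx|$. For $x\neq0$, the statistic $|Yx|^2/|x|^2$ is therefore sufficient. Its two laws are $\chi^2_m(0)$ and $\chi^2_m(|x|^2)$. The case $x=0$ is trivial.

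*Upper bound.* Rotate the columns so that $x=|x|e_p$. Let the first $r$ rows be $se_1,\dots,se_r$, and let the other common rows be zero.

The squared distance from column $p$ of the noisy table to the span of its first $r$ columns is a function of $W$. As $s\to\infty$, it converges almost surely to the sum of squares of the last $m$ entries of column $p$. This sum has law $\chi^2_m(0)$ or $\chi^2_m(|x|^2)$.

The limiting pair has monotone likelihood ratio, so threshold tests are optimal for it. The errors of these tests converge as $s\to\infty$, and the limiting trade-off function is continuous. This gives the upper bound. Both arguments apply in either order. ∎

### A.5 Proof of Theorem 3

Put $\lambda=R^2/\sigma^2=\mu\sqrt n$. Let $x,y$ be the differing rows, and let $L=\operatorname{span}(x,y)$.

**Reduction.** Rotate the $n-1$ common rows so that $n-3$ of them are orthogonal to $L$. By a singular value decomposition, a further rotation makes these rows mutually orthogonal; some may be zero.

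Discard the $k$ longest of them and the other two common rows. The discarded rows add to $W$ an independent term with the same law under both tables, so removing them can only help the adversary.

There remain $d=n-3-k$ mutually orthogonal rows $z_i\perp L$. Their squared norms $a_i$ satisfy
$$a_i\le\frac{n\lambda}{k+1},\qquad\frac1d\sum_ia_i\le\frac{n-1}{n-3}\,\lambda. \tag{5}$$

**Part (a).** Take $k=\lfloor n/20\rfloor$, so that $d\ge0.935n$ and $a_i\le20\lambda$. The sign of $y$ does not affect the law of the release, so we may assume $\langle x,y\rangle\ge0$. Then $v=y-x$ satisfies $|v|^2\le2\lambda$.

Move the special row along $x_t=x+tv$, and call its noise $g$. Averaging Lemma 4 over the $d$ other rows gives the score
$$\Lambda_t=\frac1d\sum_{i=1}^d\Big(\langle g_i,v\rangle\langle g_i,x_t\rangle-\langle v,x_t\rangle-\langle g_i,v\rangle\langle g,z_i\rangle\Big).$$
Its variance is
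$$v_t=\frac{|v|^2|x_t|^2+\langle v,x_t\rangle^2}d+\frac{|v|^2\sum_ia_i}{d^2}.$$
Expanding around $t=\frac12$ gives
$$\int_0^1\big(|v|^2|x_t|^2+\langle v,x_t\rangle^2\big)dt=\tfrac12\|yy^\top-xx^\top\|_F^2+\tfrac16|v|^4\le\tfrac53\lambda^2.$$
Together with (5), this yields
$$\int_0^1 v_t\,dt\le\Big(\frac53+2\cdot\frac{199}{197}\Big)\frac{\lambda^2}d\le\frac{4\lambda^2}n.$$
Since the $z_i$ are orthogonal, the scale of $\Lambda_t$ is at most
$$\frac{|v|\,(2|x_t|+\max_i\sqrt{a_i})}d\le\frac{\sqrt2\,(2+\sqrt{20})\,\lambda}d\le\frac{10\lambda}n.$$
Lemma 2 proves (a).

**Part (b).** Proposition 2, with $x=Re_1$, $y=Re_2$ and all other rows zero, bounds the limit superior by $G_\mu(\alpha)$.

For the converse, take $k=\lfloor n^{5/6}\rfloor$. Multiply the reduced noisy table by a uniform orthogonal matrix with columns $q_1,\dots,q_d,q$. This leaves its Gram matrix unchanged. In the coordinates $L\oplus L^\perp$, the result has two blocks
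$$Y=qx^\top+N',\qquad Z=\sum_iq_iz_i^\top+N,$$
with independent standard Gaussian noises. We show that $Y$ and $Z$ are nearly independent.

*Step 1: posterior means are small.* Condition on $q$. Put $Z_\perp=(I-qq^\top)Z$ and $\hat q_i=\mathbb E[q_i\mid Z_\perp]$. Relative to the uniform law on orthonormal frames of $q^\perp$, the posterior density of $(q_1,\dots,q_d)$ is proportional to $\exp\sum_iq_i^\top Z_\perp z_i$.

For $j\ne i$, the rotation with $\dot q_j=q_i$ and $\dot q_i=-q_j$ preserves the uniform law. Differentiating the posterior integral of $q_j$ along this rotation gives
$$\hat q_i=\mathbb E[q_j\xi_{ij}\mid Z_\perp],\qquad\xi_{ij}=q_j^\top Zz_i-q_i^\top Zz_j=q_j^\top Nz_i-q_i^\top Nz_j.$$
Here $\mathbb E\xi_{ij}^2=a_i+a_j$. Average over $j\ne i$, and use Jensen's inequality and the orthonormality of the $q_j$. This gives $\mathbb E|\hat q_i|^2\le(d-1)^{-2}\sum_{j\ne i}(a_i+a_j)$. Therefore
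$$\sum_ia_i\,\mathbb E|\hat q_i|^2\le\frac{2\sum_ia_i^2}{d-1}. \tag{6}$$

*Step 2: the law of $Z$ varies slowly with $q$.* Let $0\le F\le1$, and let $u\perp q$ be a unit vector. Rotate the whole frame in the plane of $q$ and $u$, so that $\dot q=u$ and $\dot q_i=-\langle u,q_i\rangle q$. Differentiating the Gaussian density shows that the derivative of $\mathbb E[F(Z)\mid q]$ is
$$-\mathbb E\Big[F(Z)\sum_i\langle u,q_i\rangle\langle\omega,z_i\rangle\Bigm|q\Big],\qquad\omega=N^\top q=Z^\top q.$$
Given $q$, the vector $\omega$ is standard normal and independent of $(Z_\perp,q_1,\dots,q_d)$. Also $Z$ is a function of $(\omega,Z_\perp)$. So we may replace each $q_i$ by $\hat q_i$.

Now use the Cauchy–Schwarz inequality, the orthogonality of the $z_i$, rotation invariance within $q^\perp$, and (6). The square of the derivative is at most
$$\sum_ia_i\,\mathbb E\langle u,\hat q_i\rangle^2=\frac1d\sum_ia_i\,\mathbb E|\hat q_i|^2\le\ell^2,\qquad \ell^2:=\frac{2\sum_ia_i^2}{d(d-1)}.$$
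Thus $q\mapsto\mathbb E[F(Z)\mid q]$ is $\ell$-Lipschitz in geodesic distance.

*Step 3: decoupling.* We use the mutual-information argument of [15]. An $\ell$-Lipschitz function $h$ of a uniform point on $S^d$ satisfies [11]
$$\log\mathbb Ee^{\theta(h-\mathbb Eh)}\le\frac{\theta^2\ell^2}{2(d-1)}.$$
For a test $\phi(Y,Z)$, apply this to $h(q)=\mathbb E[\phi(Y_0,Z)\mid q]$ for each fixed $Y_0$.

The blocks $Y$ and $Z$ are independent given $q$. Comparison with pure noise bounds the mutual information by $I(q;Y)\le|x|^2/2\le\lambda/2$. By the variational inequality for relative entropy, the means of $\phi$ under the joint law and under the product of the marginals differ by at most $\ell\sqrt{2I(q;Y)/(d-1)}$.

So these two laws are within total variation distance
$$\gamma=\ell\sqrt{\frac\lambda{d-1}}=O\Big(\sqrt{\frac{\lambda^3}{nk}}\Big)=O(n^{-1/6}),$$
where we used $\sum_ia_i^2\le n^2\lambda^2/(k+1)$, from (5). The same holds with $y$ in place of $x$.

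*Step 4: conclusion.* The marginal law of $Z$ is the same under both tables. Hence
$$T(\mathcal M(X),\mathcal M(X'))(\alpha)\ge T(Y_x,Y_y)(\alpha+\gamma)-\gamma,$$
where $Y_x$ and $Y_y$ denote the first block under the two tables.

By Section 4, this block is equivalent to the release (1) for a table with $d+1$ rows and at most two columns. Theorem 1(a) applies to it with parameter at most $\lambda/\sqrt{d-1}\to\mu$, and with $b\to0$. All estimates are uniform in $p$ and in the pair. So the limit inferior is at least $G_\mu(\alpha)$. ∎

### A.6 Proof of Theorem 4

Multiply $X'$ on the left by an orthogonal matrix that minimizes $\|X-X'\|_F$. This preserves the law of the release. By the polar decomposition, it makes $XX'^\top$ symmetric.

Put $V=X'-X$ and $X_t=X+tV$. Then $\|V\|_F\le\Delta$, $\|X_t\|_F\le r$, and $X_tV^\top$ is symmetric.

For an $n\times p$ matrix $M$, define the linear map $\mathcal K_MN=(NM^\top-MN^\top)/\sqrt2$. Apply Lemma 4 with $v$ equal to row $l$ of $V$, average over $i\ne l$, and sum over $l$. The linear term is a multiple of $\langle X_tV^\top,\mathcal K_{X_t}N\rangle$. It vanishes, being the inner product of a symmetric and a skew-symmetric matrix. We obtain the score
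$$\Lambda'_t=\frac{\langle\mathcal K_VN,\mathcal K_{X_t}N\rangle}{n-1}-\langle X_t,V\rangle.$$

On skew-symmetric matrices, $\mathcal K_M^*\Omega=\sqrt2\,\Omega M$. Let $s_1^2,\dots,s_n^2$ be the eigenvalues of $MM^\top$. Then the eigenvalues of $\mathcal K_M\mathcal K_M^*$ are $s_i^2+s_j^2$ for $i<j$. Hence $\mathcal K_M$ has operator norm at most $\|M\|_F$ and squared Hilbert–Schmidt norm $(n-1)\|M\|_F^2$.

It follows that $\Lambda_t'$ has variance at most $2r^2\Delta^2/(n-1)$ and scale at most $2r\Delta/(n-1)$. It is even in $N$, so it is uncorrelated with the score $\langle V,N\rangle$.

Put $D=2r^2+n-1$. The score
$$\frac{(n-1)\Lambda'_t+2r^2\langle V,N\rangle}{D}$$
has variance at most $2r^2\Delta^2/D$ and scale at most $2r\Delta/D$. Lemma 2 completes the proof. ∎

### A.7 Proof of Theorem 5

Entrywise clipping maps neighbors to equal or neighboring tables. Privacy therefore follows from Theorem 1 with $C_0=0$.

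Under the Gaussian model, some entry is clipped with probability at most $2np\,e^{-B^2/2}=\beta$.

Consider the algorithm without clipping, and put $s=1+\sigma^2$. The noisy rows are independent $\mathcal N(0,\Sigma+\sigma^2I)$. So each entry of $\hat S-\Sigma$ is a centered Gaussian quadratic form, with variance at most $2s^2/n$ and scale at most $2s/n$.

By Lemma 1 and the Chernoff bound, its absolute value exceeds $2s\sqrt{t/n}+2st/n$ with probability at most $2e^{-t}$. This threshold is at most $\zeta$, because $t\le n$. Hence, with probability at least $1-2\beta$, nothing is clipped and $\|\hat S-\Sigma\|_\infty\le\zeta$.

On this event, the true column $\theta_j$ is feasible in step 4, so $\|\hat\theta_j\|_1\le K$. Therefore $\|\Sigma\hat\theta_j-e_j\|_\infty\le2K\zeta$, and
$$\|\hat\theta_j-\theta_j\|_\infty=\|\Theta(\Sigma\hat\theta_j-e_j)\|_\infty\le2K^2\zeta.$$
Since $2(n-p)\ge n$, we have $\sigma^2/\sqrt n\le\Delta_f/\mu$, which gives the stated bound. Finally, estimates of non-edges are at most $2K^2\zeta$ in absolute value, while estimates of edges with $|\Theta_{ij}|>4K^2\zeta$ exceed this threshold. ∎
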